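# GLOBAL OPTIMALITY CONDITIONS WITHOUT QUALIFICATION: CONVEX AND QUADRIC LEVEL SETS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible point that does not minimize a convex function on a convex set maximizes it if and only if all feasible points of its level set are stationary. We ask for which other functions this test is correct on every closed convex set, and answer the question at regular levels. For $C^3$ functions on any Riemannian manifold, the test is correct exactly when the normal curvature of the level set never changes sign along a geodesic of the level set. For $C^1$ functions on Euclidean or hyperbolic space, it is correct exactly when each component of the level set is a convex hypersurface or a component of a quadric. For $C^1$ functions on the manifold of positive definite $m\times m$ matrices, it is correct only for convex hypersurfaces if $m\ge4$, whereas nonconvex examples exist for $m=2,3$.

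*Key words and phrases.* Riemannian manifolds, global optimality condition, level set, convex hypersurface, quadric.

## 1. Introduction

In a nonconvex problem, a first order condition at a single point says little about global optimality. Strekalovsky [12] observed that, for the maximization of a convex function, a global criterion results when the condition is imposed along a whole level set. Hiriart-Urruty and Ledyaev [6] showed that it suffices to test feasible points. Related criteria are compared in [4], and locally Lipschitz objectives are treated in [5].

Hosseini [7] carried these results over to Riemannian manifolds. Let $C$ be closed and convex, and let $z\in C$. The criterion says that $z$ maximizes $f$ on $C$ if and only if
$$\partial f(x)\subset N_C(x)\qquad\text{for all }x\in C\text{ with }f(x)=f(z).\tag{1}$$
For convex $f$, the only assumption is $\inf_Cf<f(z)$; see [7, Theorem 3.4]. For regular nonconvex $f$, a qualification condition is required at every feasible point of the level set; see [7, Theorem 3.5]. Some restriction is needed even in the absence of critical points, as $f(x,y)=y-x^3$ on the $x$-axis shows.

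The aim of this paper is to find the functions for which the single inequality $\inf_Cf<f(z)$ is enough, whatever $C$ may be. We work at a regular value $f(z)$. First, we give a necessary and sufficient condition for $C^3$ functions on an arbitrary manifold (Theorem 3.2). Then we treat $C^1$ functions, the natural class for a first order test. On Euclidean and hyperbolic space, each component of the level set must be a convex hypersurface or a component of a quadric, and this is also sufficient (Theorem 3.5). Thus the two elementary reasons for the test to work, convexity and degree two, are the only ones. On positive definite $m\times m$ matrices, the setting of [7, Example 3.2] when $m=2$, the answer depends on $m$. Convexity of the components is necessary for $m\ge4$ (Theorem 3.6), but not for $m=2,3$ (Example 3.7).

Our main tool is Theorem 3.1: if the test is correct, then short geodesics meet the level set in at most two points or in a segment. Hypersurfaces of real projective space that lines meet in this way were studied by Marchaud [10] and Bisztriczky [1], who obtained quadrics in the nondegenerate nonconvex case. For smooth hypersurfaces, quadrics are also recognized by the classical cubic form theorem; see [11]. The quadric part of Theorem 3.5 is a local $C^1$ counterpart of these results, and its proof uses the classical devices of polarity and stereographic projection. Our use of Jacobi fields along geodesics in a hypersurface is close in spirit to the work of Lytchak and Petrunin [9] on boundaries of convex sets. To our knowledge, the question above has not been considered before, even in $\mathbb R^n$.

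## 2. Preliminaries

We refer to [3, 8] for Riemannian geometry. Throughout, $M$ is a connected smooth Riemannian manifold of dimension $n\ge2$, and $f:M\to\mathbb R$ is at least of class $C^1$. Completeness is not assumed unless stated. A number $c$ is a *regular value* if $\operatorname{grad}f\neq0$ on $f^{-1}(c)$.

**Definition 2.1** (Convex set and normal cone). *A set $C\subset M$ is convex if any two of its points are joined by a geodesic segment contained in $C$. The normal cone $N_C(x)$ consists of all $\xi\in T_xM$ such that $\langle\xi,\gamma'(0)\rangle\le0$ for every geodesic $\gamma:[0,1]\to C$ with $\gamma(0)=x$.*

We do not require the segment to be unique. On Hadamard manifolds, these notions agree with those of [7].

**Definition 2.2** (Exactness). *The function $f$ is exact at the level $c$ if the following holds for every closed convex $C$ and every $z\in C$ with $\inf_Cf<f(z)=c$: the point $z$ maximizes $f$ on $C$ if and only if $\operatorname{grad}f(x)\in N_C(x)$ for all $x\in C\cap f^{-1}(c)$.*

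**Definition 2.3** (Tangential crossing). *A geodesic $\gamma:[0,1]\to M$ is a tangential crossing of the level $c$ if $g=f\circ\gamma$ satisfies $g(0)<c<g(1)$, and $g'(t)=0$ whenever $g(t)=c$.*

**Lemma 2.4.** *The function $f$ is exact at $c$ if and only if the level $c$ has no tangential crossing.*

*Proof.* Condition (1) always holds at a maximizer. Suppose that it holds at a point $z$ with $\inf_Cf<f(z)=c<\sup_Cf$. Join a point with $f<c$ to a point with $f>c$ by a geodesic $\gamma$ in $C$. Where $g=c$, both $\gamma'$ and $-\gamma'$ are feasible directions, so $g'=0$.

Conversely, let $C$ be the image of a tangential crossing $\gamma$. It is compact and convex. A geodesic in $C$ starting at $x$ has initial velocity proportional to $\gamma'(t)$ for some $t$ with $\gamma(t)=x$. Hence (1) holds at the level $c$, although $\inf_Cf<c<\sup_Cf$. □

In particular, $f$ is exact at $c$ if and only if $-f$ is exact at $-c$. Our results therefore apply equally to minimization.

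For a tangential crossing, put $b=\inf\{t:g(t)>c\}$, and let $a$ be the least number such that $g=c$ on $[a,b]$. Then $g'=0$ on $[a,b]$, and
$$g-c\ \text{ takes negative values arbitrarily near }a\text{ and positive values arbitrarily near }b.\tag{2}$$

In a Hadamard manifold, a *convex hypersurface* is the boundary of a closed convex set with nonempty interior. We need the following consequence of [2, Proposition II.4.14].

**Theorem 2.5.** *A closed, connected, locally convex subset of a Hadamard manifold is convex.*

Finally, let $\mathrm{Pos}_m$ be the set of real symmetric positive definite $m\times m$ matrices, with the metric $\langle V,W\rangle_X=\operatorname{tr}(X^{-1}VX^{-1}W)$. It is a homogeneous real analytic Hadamard manifold, and its tangent spaces are the space $\mathrm{Sym}_m$ of symmetric matrices. The vector field $X\mapsto X$ is parallel. The geodesics are the curves $Pe^{tv}P^{T}$, with $P$ invertible and $v\in\mathrm{Sym}_m$. Along $e^{tv}$ with $v=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, the Jacobi equation in the parallel frame reads
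$$J_{ij}''=\tfrac14(\lambda_i-\lambda_j)^2J_{ij}.\tag{3}$$

## 3. Main results

In the proofs we subtract a constant so that the regular value is $0$. We write $\Sigma=f^{-1}(0)$ and $\nu=\operatorname{grad}f/|\operatorname{grad}f|$, and we put $g=f\circ\gamma$ for a geodesic $\gamma$. A zero of $g$ is *simple* if $g'\ne0$ there. A *chord* of a convex ball is a maximal geodesic in it.

**Theorem 3.1** (**Local structure of an exact level**). *Let $f\in C^1(M)$ be exact at the regular value $0$. Every $p\in\Sigma$ is the center of arbitrarily small convex balls $U$, without conjugate points, such that $U\cap\{f>0\}$ and $U\cap\{f<0\}$ are connected and every chord $\gamma$ of $U$ has the following properties.*

*(a) Between two points where $g$ has opposite signs there is exactly one zero, and it is simple. In particular, $g$ does not take alternating signs at four points.*

*(b) If $g$ has a zero that is not simple, then $g$ does not change sign and its zero set is an interval.*

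*(c) If $g$ has three zeros, then it vanishes between them.*

*Proof.* Use normal coordinates at $p$, with their Euclidean norm and dot product. Scale $f$ so that $e=\operatorname{grad}f(p)$ is a unit vector. Choose $R$ so small that the balls $B_\rho(p)$, $\rho\le2R$, are convex, with unique connecting geodesics and no conjugate points, and that in $B_{2R}(p)$
$$|df-e|\le\tfrac1{100},\qquad|\gamma'(t)-(B-A)|\le\tfrac1{100}|B-A|,\qquad|J(t)-(t-\tau)e|\le\tfrac1{100}|t-\tau|.\tag{4}$$
Here $\gamma:[0,1]\to B_{2R}(p)$ is any geodesic from $A$ to $B$, and $J$ is the Jacobi field with $J(\tau)=0$ and $J'(\tau)=e$. Let $U=B_r(p)$ with $r\le R/11$. By the first estimate, $U\cap\{\pm f>0\}$ is star-shaped about $\pm re/2$ in these coordinates.

The *tilt* of $\gamma$ at $\tau$ is the geodesic $\gamma_\varepsilon$ with $\gamma_\varepsilon(\tau)=\gamma(\tau)$ and $\gamma_\varepsilon'(\tau)=\gamma'(\tau)+\varepsilon e$. Put $g_\varepsilon=f\circ\gamma_\varepsilon$. By (4), for fixed $t$ and small $\varepsilon$, the difference $g_\varepsilon(t)-g(t)$ has the sign of $\varepsilon(t-\tau)$.

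(a) Let $A,B\in U$ and $f(A)<0<f(B)$. It suffices to prove that $g'>0$ at every zero on the geodesic from $A$ to $B$. Suppose not. Let $\mathcal C=\{u:u\cdot e\ge|u|/2\}$. Let $\mathcal K$ be the set of pairs
$$(A',B')\in(A-\mathcal C)\times(B+\mathcal C),\qquad|A'|,|B'|\le R,$$
such that the geodesic from $A'$ to $B'$ has a zero of $g$ with $g'\le0$. This set is compact and nonempty. Since $df\ge0$ on $\mathcal C$, all pairs in question satisfy $f(A')<0<f(B')$.

Put $s=|A'-A|+|B'-B|$. Then $(B'-A')\cdot e\ge s/2-2r$ and $|B'-A'|\le s+2r$. If $s\ge10r$, these give $(B'-A')\cdot e\ge|B'-A'|/4$, and (4) gives $g'>0$ everywhere. Hence $s<10r$ on $\mathcal K$, so that $|A'|,|B'|<R$.

Maximize $(B'-A')\cdot e$ over $\mathcal K$, and let $\gamma$ be the corresponding geodesic. Tilt it at any zero $\tau$ of $g$, with $\varepsilon>0$ small. By (4), the endpoints stay in their cones and $(B'-A')\cdot e$ increases. The tilted pair is therefore not in $\mathcal K$. So all zeros of $g_\varepsilon$ have positive derivative, and $\tau$ is the only one. Letting $\varepsilon\downarrow0$, we obtain $g\le0$ on $[0,\tau]$ and $g\ge0$ on $[\tau,1]$.

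As this holds for every zero $\tau$, the zero set of $g$ is an interval. If it is nondegenerate, then $g'=0$ on it. If it is a point, then $g'\ge0$ there, while $g'\le0$ by the definition of $\mathcal K$. In both cases $\gamma$ is a tangential crossing, contrary to Lemma 2.4.

(b) Let $g(\tau)=g'(\tau)=0$, and suppose that $g(t_1)>0$ for some $t_1>\tau$. Tilt at $\tau$ with $\varepsilon<0$ small. Then $g_\varepsilon$ is positive just before $\tau$, negative just after $\tau$, and positive at $t_1$. By (a), $g_\varepsilon(t)\ge0$ for each fixed $t<\tau$ or $t>t_1$, once $\varepsilon$ is small. Hence $g\ge0$ before $\tau$, and $g>0$ after $t_1$. The same argument applies with the sign of $f$ or the direction of $\gamma$ reversed. This proves (b).

(c) If all zeros were simple, three consecutive ones would produce four alternating signs. So (b) applies. □

We call such a ball *adapted*. By (b), for $z,w\in\Sigma\cap U$,
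$$\text{the segment }[z,w]\text{ is tangent to }\Sigma\text{ at }z\iff[z,w]\subset\Sigma\iff[z,w]\text{ is tangent to }\Sigma\text{ at }w.\tag{5}$$
A nonzero vector tangent to $\Sigma\cap U$ is *positive* if $f>0$ somewhere on its chord. It is *negative* if $f<0$ somewhere on its chord, and *null* if its chord lies in $\Sigma$. By (b), exactly one case occurs. The sets of positive and of negative vectors are open and invariant under $v\mapsto-v$. Consequently, a path of nonzero tangent vectors from a positive one to a negative one contains a null one.

**Theorem 3.2** (**Necessary and sufficient condition for exactness**). *Let $M$ be any Riemannian manifold, and let $c$ be a regular value of $f\in C^3(M)$. Then $f$ is exact at $c$ if and only if, for every geodesic $\sigma$ of the induced metric on $f^{-1}(c)$, the function $\kappa=\operatorname{Hess}f(\sigma',\sigma')$ does not take both signs.*

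*Proof.* Let $\gamma$ be the geodesic of $M$ with $\gamma'(0)=\sigma'(0)$, and put $K(t)=\int_0^t|\kappa|$. We have $\nabla_{\sigma'}\sigma'=-\kappa\operatorname{grad}f/|\operatorname{grad}f|^2$. By Gronwall's inequality, $\gamma'(t)-\sigma'(t)=O(K(t))$ in local coordinates on $TM$. Since $\operatorname{Hess}f$ is locally Lipschitz, $g''=\kappa+O(K)$, and so
$$g'(t)=\int_0^t\kappa+O(tK(t))\qquad(t\downarrow0).\tag{6}$$
Thus, if $\kappa\ge0$ to the right of $0$, then $g\ge0$ just to the right of $0$. The inequality is strict unless $\kappa$ vanishes on a right neighborhood of $0$. The same holds on the left, and for the opposite sign.

Suppose that there is a tangential crossing $\gamma$, and take $a,b$ as in (2). Let $\sigma$ be the geodesic of $\Sigma$ with $\sigma'=\gamma'$ on $[a,b]$, defined on a slightly larger interval. If $\kappa\ge0$, then $g\ge0$ near $a$. If $\kappa\le0$, then $g\le0$ near $b$. Both contradict (2), so $\kappa$ takes both signs.

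Now let $f$ be exact. On an arc of $\sigma$ inside an adapted ball, $\kappa$ cannot take both signs. Otherwise $\sigma'$ would be positive at one point and negative at another, hence null in between. The corresponding chord would be a geodesic of $\Sigma$ containing the arc, which forces $\kappa=0$ on the arc.

Suppose that $\kappa(t_1)>0>\kappa(t_2)$ with $t_1<t_2$, and put
$$b=\inf\{t>t_1:\kappa(t)<0\},\qquad a=\sup\{t\in[t_1,b]:\kappa(t)>0\}.$$
Then $\kappa\ge0$ on $[t_1,a]$ and $\kappa=0$ on $[a,b]$. By the preceding paragraph, $\kappa\le0$ near $b$. Let $\gamma$ be the geodesic of $M$ with $\gamma'=\sigma'$ on $[a,b]$. By (6), $g>0$ just before $a$ and $g<0$ just after $b$. Reversing $\gamma$ gives a tangential crossing, a contradiction. □

For $C^1$ functions there is no second fundamental form, and we use Jacobi fields in its place. A geodesic segment contained in $\Sigma$ is called *twisted* if $\nu$ is not parallel along it. Every twisted segment has a twisted subsegment in an adapted ball.

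For a geodesic segment $\gamma$ in $\Sigma$, let $W_\gamma$ be the space of functions $t\mapsto\langle\nu(\gamma(t)),J(t)\rangle$, where $J$ is a Jacobi field. Let $E_t$ be the Jacobi field with $E_t(t)=0$ and $E_t'(t)=\nu(\gamma(t))$, and let $\Lambda_\gamma$ be the span of all $E_t$. The Wronskian $\omega(E,J)=\langle E',J\rangle-\langle E,J'\rangle$ is a nondegenerate form on Jacobi fields, and
$$\omega(E_t,J)=\langle\nu(\gamma(t)),J(t)\rangle.$$
Hence $\dim W_\gamma=\dim\Lambda_\gamma$.

**Lemma 3.3.** *Let $f\in C^1(M)$ be exact at the regular value $0$, and let $\gamma$ be a geodesic segment contained in $\Sigma$ and in an adapted ball. Then $\dim W_\gamma\le3$, with equality if $\gamma$ is twisted.*

*Proof.* If $\dim W_\gamma\ge4$, some element of $W_\gamma$ has alternating signs at four points. Varying $\gamma$ along the corresponding Jacobi field contradicts Theorem 3.1(a).

Suppose that $\dim\Lambda_\gamma\le2$. Let $A$ and $B$ be the fields $E_t$ belonging to the two endpoints. There are no conjugate points, so $A$ and $B$ form a basis and do not vanish at interior points. For interior $t$, the relation $E_t(t)=0$ gives $B(t)=u(t)A(t)$, with $u$ smooth. Moreover, $E_t$ is a multiple of the field $B-u(t)A$, whose derivative at $t$ is $u'(t)A(t)$. Hence $u'\ne0$ and $\nu=\pm A/|A|$. The Jacobi equations for $A$ and $uA$ give $u''A+2u'A'=0$. So $A/|A|$ is parallel, and $\gamma$ is not twisted. □

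**Proposition 3.4.** *Let $M$ be a real analytic Hadamard manifold, and let $f\in C^1(M)$ be exact at the regular value $0$. A component $\Sigma_0$ of $\Sigma$ that contains no twisted segment is a convex hypersurface.*

*Proof.* For $y\in\Sigma_0$ put $\Pi_y=\exp_y(T_y\Sigma)$. If $\Sigma$ is totally geodesic near $y$, then it coincides with $\Pi_y$ near $y$. By analyticity, all of $\Pi_y$ is then totally geodesic, hence convex.

Let $U$ be an adapted ball meeting $\Sigma$ only in $\Sigma_0$. Let $\Sigma_+$ and $\Sigma_-$ be the open sets of points of $\Sigma\cap U$ that carry a positive, respectively a negative, vector.

*Step 1: the set $S=\Sigma_+\cap\Sigma_-$ is empty.* Let $y\in S$. For each unit $h\in T_y\Sigma$, there are a positive and a negative vector whose inner products with $h$ are positive. The segment joining them contains a null vector. This persists under small changes of $(y,h)$. By compactness, there is $\eta>0$ such that, for all $x\in\Sigma$ near $y$ and all unit $h\in T_x\Sigma$, some unit null vector $v$ satisfies $\langle v,h\rangle\ge2\eta$.

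If $d=d(x,y)$ is small, then $\exp_x^{-1}y$ is almost tangent to $\Sigma$. So we can choose a unit null $v$ with $\langle v,\exp_x^{-1}y\rangle\ge\eta d$. The point $\exp_x(\eta d\,v)\in\Sigma$ is then within distance $(1-\eta^2/4)d$ of $y$. Repeating this step, we join $x$ to $y$ by a broken geodesic in $\Sigma$, with countably many pieces and length $O(d)$. Since $\nu$ is parallel along it, $\nu(x)=\nu(y)+O(d^2)$ in normal coordinates at $y$.

Thus $\nu$ is differentiable along $S$, with zero covariant derivative. In a chart, this is a first order system with smooth coefficients for $\nu$ and the function whose graph is $S$. Hence $S$ is smooth and totally geodesic.

The convex set $\Pi_y\cap U$ contains points where $f$ has opposite signs. By Theorem 3.1(a), the segment joining them meets $\Sigma$ transversally at a point $w$, so $T_w\Sigma\ne T_w\Pi_y$. But $[y,w]\subset\Sigma$ by (5), and the normals of both $\Sigma$ and $\Pi_y$ are parallel along $[y,w]$. This is a contradiction.

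*Step 2: one of $\Sigma_+$, $\Sigma_-$ is empty.* If $y\in\Sigma\cap U$ has no negative vector, then the connected set $U\cap\{f<0\}$ misses $\Pi_y$. It therefore lies on one side of $\Pi_y$, and passing to its closure gives
$$\langle\nu(y),\exp_y^{-1}z\rangle\le0\qquad\text{for all }z\in\Sigma\cap U.\tag{7}$$
The opposite inequality holds if $y$ has no positive vector.

Let $y\in\Sigma_+$ and $z\in\Sigma_-$. By Step 1 and (7), the geodesic from $y$ to $z$ has $g'\le0$ at both ends. If both inequalities were strict, $g$ would have a third zero, contrary to Theorem 3.1(c). So $[y,z]\subset\Sigma$ by (5).

It follows that $\Sigma_+$ is an open subset of $\Pi_z$, and is therefore smooth. Likewise $\Sigma_-$ is open in $\Pi_y$. The second fundamental form at $y$ thus vanishes on an open set of directions, so it is zero. Hence $\Sigma_+$ is totally geodesic. However, the chord of a positive vector leaves $\Sigma$ at an endpoint of its zero interval. That endpoint belongs to $\Sigma_+$, which is a contradiction.

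*Step 3: if $\Sigma_-=\emptyset$, then $U\cap\{f\le0\}$ is convex.* Otherwise, some geodesic in $U$ has $g>0$ between two zeros. By (7), $g'=0$ at the first of them, contrary to Theorem 3.1(b). Similarly, if $\Sigma_+=\emptyset$, then $U\cap\{f\ge0\}$ is convex.

*Step 4: the convex side is the same along $\Sigma_0$.* Let $T$ be the open set of points near which $\Sigma_0$ is totally geodesic. Let $X_+$ be the set of points of $\Sigma_0\setminus T$ having an adapted ball without negative vectors. Define $X_-$ in the same way, with positive vectors. These sets are disjoint and relatively open in $\Sigma_0\setminus T$, and they cover it by Step 2. Hence they are closed.

Suppose that both are nonempty. A shortest path in $\Sigma_0$ from a point of $X_+$ to a point of $X_-$ contains an arc from some $x_+\in X_+$ to some $x_-\in X_-$ with interior in $T$. This arc is part of a geodesic $\gamma$ of $M$.

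Take an adapted ball $U$ about $x_+$ without negative vectors, and an interior point $y\in U$ of the arc. Then $\Pi_y$ is convex and contains $\gamma$, and $f\ge0$ on $\Pi_y\cap U$. By Step 3, $\Sigma\cap\Pi_y\cap U$ is convex. It contains a neighborhood of $y$ in $\Pi_y$. If it also contained a point of $\gamma$ beyond $x_+$, it would contain a neighborhood of $x_+$ in $\Pi_y$, and $x_+$ would lie in $T$. Hence $f>0$ on $\gamma$ just beyond $x_+$. Similarly, $f<0$ just beyond $x_-$. This gives a tangential crossing, a contradiction.

The closed connected hypersurface $\Sigma_0$ separates $M$. We have shown that the closure of one side is locally convex, and Theorem 2.5 completes the proof. □

In the next theorem, hyperbolic space is the open unit ball of $\mathbb R^n$ with the Klein metric, whose geodesics are straight segments.

**Theorem 3.5** (**Exact levels in Euclidean and hyperbolic space**). *Let $M$ be Euclidean or hyperbolic $n$-space, and let $c$ be a regular value of $f\in C^1(M)$. Then $f$ is exact at $c$ if and only if each component $\Sigma_0$ of $f^{-1}(c)$ is either*

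*(i) a convex hypersurface, or*

*(ii) a component of $\{x\in M:Q(x)=0\}$, where $Q$ is a polynomial of degree two with $dQ\ne0$ on $\Sigma_0$.*

*Proof.* Suppose that each component satisfies (i) or (ii), and that $\gamma$ is a tangential crossing. With $a,b$ as in (2), the set $\gamma([a,b])$ lies in one component $\Sigma_0$. By (2), $\gamma$ is tangent to $\Sigma_0$ and visits both of its sides. In case (i) this is impossible, since a geodesic from a boundary point of a convex set to an interior point is transversal to the boundary. In case (ii) it is impossible, since a polynomial of degree at most two with a double zero does not change sign.

Conversely, let $f$ be exact, and suppose that $\Sigma_0$ is not a convex hypersurface. By Proposition 3.4, it contains a twisted segment. Since affine hyperplanes are totally geodesic in both metrics, the affine tangent hyperplane $H_x$ of $\Sigma$ is not constant along this segment. From now on we use the Euclidean metric, which has the same convex sets and the same tangential crossings.

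Take as origin an interior point of the segment at which $H_x$ is not locally constant. Let $U$ be an adapted ball about $0$. Choose orthogonal coordinates $x=(x',x_n)$ with $H_0=\{x_n=0\}$. Near $0$, the hypersurface $\Sigma$ is a graph $x_n=\varphi(x')$ with $\varphi(x')=o(|x'|)$. Relation (5) says that
$$w\in H_z\iff z\in H_w\iff[z,w]\subset\Sigma\qquad(z,w\in\Sigma\cap U).\tag{8}$$

*Step 1: tangent hyperplanes along a segment.* Suppose that $tk\in\Sigma\cap U$ for all $t$ in an interval containing $0$. Write the normal at $tk$ as a multiple of $(-p(t),1)$. By Lemma 3.3, the functions $1,t,p_i,tp_i$ together span a space of dimension at most three.

Since $p_i(0)=0$, a linear relation among $1,t,p_i,tp_i$ gives $p_i=a_it/(1+\beta_it)$. If $a_i\ne0$, these four functions already span the three-dimensional space of quadratic polynomials divided by $1+\beta_it$. So all such $\beta_i$ are equal, and
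$$H_{tk}=\Big\{x_n=\frac{t\,a_k\cdot x'}{1+\beta_kt}\Big\}\tag{9}$$
for some $a_k\in\mathbb R^{n-1}$ and $\beta_k\in\mathbb R$. The segment is twisted exactly when $a_k\ne0$.

*Step 2: the cone of twisted lines.* Let $K$ be the set of null vectors $k$ at $0$ with $a_k\neq0$. Let $\mathcal Q$ be the space of quadratic forms on $H_0$ that vanish on $K$. Put
$$\mathcal P=\{u\in H_0\cap U:f(\pm u)>0\},\qquad\mathcal N=\{v\in H_0\cap U:f(\pm v)<0\}.$$
For the direction $k$ of our twisted segment, (9) gives
$$\varphi(t(k+\delta h))=\frac{\delta t^2\,a_k\cdot h}{1+\beta_kt}+o(\delta)\qquad(h\in H_0,\ \delta\to0).$$
Hence the open sets $\mathcal P$ and $\mathcal N$ are nonempty.

Let $u\in\mathcal P$ and $v\in\mathcal N$. They are linearly independent by Theorem 3.1(b). Each of the segments $[u,v]$ and $[u,-v]$ crosses $\Sigma$ transversally at one point. That point is a limit of both positive and negative vectors at $0$, so it is null. By transversality it lies in $K$. Thus the plane spanned by $u$ and $v$ contains two distinct lines of $K$, neither of which contains $u$.

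If $q\in\mathcal Q$ and $q(u)=0$, then $q$ vanishes on this plane. So it vanishes on all of $\mathcal N$, and $q=0$. Consequently $\dim\mathcal Q\le1$, and every nonzero element of $\mathcal Q$ is indefinite.

*Step 3: an open piece of a quadric.* Choose $k_1,\dots,k_N\in K\cap U$ such that every quadratic form vanishing at these points belongs to $\mathcal Q$. Choose $h\in H_0$ with $a_{k_j}\cdot h\ne0$ for all $j$. Let $O\subset H_0$ be an open set of very short vectors whose directions are close to that of $h$. For $w'\in O$ and $w=(w',\varphi(w'))$, formula (9) gives a unique small number $t_j(w)$, continuous in $w$, such that $w\in H_{t_jk_j}$. By (8), $[t_jk_j,w]\subset\Sigma$.

The function $\varphi$ does not vanish identically on $O$. Otherwise $k_1\in H_0=H_w$, so $w\in H_{k_1}$ and $a_{k_1}\cdot w'=0$, which is false. Fix $w_0$ above $O$ with $w_0\notin H_0$. By (8), $0\notin H_{w_0}$.

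The projective map
$$x\longmapsto(y,s)=(x'/x_n,\;1/x_n)$$
sends lines through $0$ to vertical lines. It therefore sends a neighborhood of $w_0$ in $\Sigma$ to a $C^1$ graph $s=\psi(y)$. It sends the segment from $w$ to $t_jk_j$ to a ray with direction $(t_jk_j,1)/w_n$. Here $t_j/w_n$ has constant nonzero sign near $w_0$. So, on a small ball, $\psi$ is affine along every line parallel to $k_j$.

The distributional Hessian of $\psi$ thus takes values in $\mathcal Q$. If it is not zero, it equals $\mu q$ for a scalar distribution $\mu$ and an indefinite form $q$. The identities $q_{jl}\,\partial_i\mu=q_{il}\,\partial_j\mu$ and $\operatorname{rank}q\ge2$ show that $\mu$ is constant. In either case,
$$\psi(y)=q(y)+\ell(y)+d,\qquad q\in\mathcal Q,\quad\ell\text{ linear},\quad d\in\mathbb R.$$

If $q=0$, then $\Sigma$ coincides with $H_{w_0}$ near $w_0$. This hyperplane misses $0$ and contains $t_1(w)k_1$, so $t_1$ is constant near $w_0$. Then $H_{w_0}=H_{t_1k_1}$, which contains $0$, a contradiction. So $q$ is indefinite, and near $w_0$ the set $\Sigma$ is the zero set of
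$$Q(x)=q(x')+x_n\ell(x')+dx_n^2-x_n.$$

*Step 4: continuation.* Let $Z=\{x\in M:Q(x)=0\}$, and let $Z^\circ$ be its nonsingular part. The homogenization of $Q$ has at least two positive and two negative squares. By Witt's theorem, the projective automorphisms of the quadric act transitively on its nonsingular points. So $Z^\circ$ is locally projectively equivalent to the graph $s=q(y)$. In particular, its second fundamental form is indefinite. Since $q$ has a basis of isotropic vectors, nearby points of $Z^\circ$ are joined by short polygonal paths in $Z^\circ$.

Let $G$ be the set of points of $Z^\circ$ having a neighborhood in $Z^\circ$ that lies in $\Sigma_0$. It is open in $Z^\circ$ and nonempty. Let $x\in Z^\circ$ be a limit of points of $G$, and let $U'$ be an adapted ball about $x$ without singular points of $Z$.

Suppose that $z\in G$ and $[z,w]\subset Z\cap U'$. The direction of this segment is isotropic for an indefinite second fundamental form. It is thus a limit of both positive and negative vectors, so it is null, and $w\in\Sigma_0$. Applying this to the images of $[z,w]$ under automorphisms near the identity gives $w\in G$. Following a polygonal path, we obtain $x\in G$. Hence $G$ contains a component $Z_1$ of $Z^\circ$.

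Suppose that the closure of $Z_1$ in $M$ contains a singular point $x_0$. Then $Q$ is a quadratic form in $x-x_0$ with at least two positive and two negative squares. The nonsingular part of its zero cone is connected in each ball about $x_0$, so it lies in $\Sigma_0$ near $x_0$. But the lines of this cone span $\mathbb R^n$, and they cannot all be tangent to a $C^1$ hypersurface at $x_0$. So $Z_1$ is closed in $M$. Being also open in $\Sigma_0$, it equals $\Sigma_0$. □

We now show that the second alternative disappears on $\mathrm{Pos}_m$ when $m\ge4$.

**Theorem 3.6** (**Exact levels on positive definite matrices**). *Let $m\ge4$, and let $c$ be a regular value of $f\in C^1(\mathrm{Pos}_m)$. Then $f$ is exact at $c$ if and only if every component of $f^{-1}(c)$ is a convex hypersurface.*

*Proof.* Sufficiency follows as in case (i) of Theorem 3.5. For necessity, by Proposition 3.4 it suffices to rule out a twisted segment $\gamma$ in an adapted ball. Suppose that one exists.

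*Step 1: a family of segments of codimension two.* By Lemma 3.3, $\dim\Lambda_\gamma=3$. Let $\mathcal J_t$ be the space of Jacobi fields vanishing at $t$. Since $\mathcal J_s\cap\mathcal J_t=0$ for $s\ne t$, we have $\Lambda_\gamma\cap\mathcal J_t=\mathbb RE_t$ for all but at most one $t$. Since $\nu$ is not parallel along $\gamma$, there is an interval of parameters on which it is not a multiple of the parallel field $X\mapsto X$. After a shift of parameter and an isometry, we may therefore assume that
$$\gamma(0)=I,\qquad\Lambda_\gamma\cap\mathcal J_0=\mathbb RE_0,\qquad\nu_0=\nu(I)\text{ is not a scalar matrix}.$$

Choose $t_1,t_2$ such that $E_0,E_{t_1},E_{t_2}$ is a basis of $\Lambda_\gamma$. The space $\mathcal J_0$ is its own $\omega$-orthogonal complement. Hence $\omega(E_{t_1},\cdot)$ and $\omega(E_{t_2},\cdot)$ are independent on $\mathcal J_0$. This says that $v\mapsto(f(e^{t_1v}),f(e^{t_2v}))$ is a submersion at $\gamma'(0)$. Near $\gamma'(0)$, its zero set is a $C^1$ submanifold $Y\subset\mathrm{Sym}_m$ of codimension two.

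For $v\in Y$, Theorem 3.1(c) shows that $e^{tv}\in\Sigma$ on a nondegenerate interval containing $0$. In particular, $\operatorname{tr}(\nu_0v)=0$.

*Step 2: reduction to simple eigenvalues.* Take $v\in Y$ with the largest number of distinct eigenvalues. Near $v$, the set $Y$ lies in the manifold of matrices with the same eigenvalue multiplicities. If $v$ has a multiple eigenvalue, this manifold has codimension at least two, so $Y$ is open in it near $v$. Then $v$ is not scalar, because the scalar matrices have codimension greater than two. Moreover, $\nu_0$ is orthogonal to $I$ and to $kvk^T$ for all $k\in SO(m)$ near $I$, and hence for all $k\in SO(m)$ by analyticity. These matrices span $\mathrm{Sym}_m$, so $\nu_0=0$, which is absurd.

After shrinking $Y$, we may thus use local coordinates
$$v=k\operatorname{diag}(\lambda)k^T,\qquad k\in O(m),\quad\lambda_1>\dots>\lambda_m.$$
Put $\mu=k^T\nu_0k$.

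*Step 3: if $\mu$ has a nonzero diagonal entry, then $|\lambda_i-\lambda_j|$ is the same for all $i\ne j$ with $\mu_{ij}\ne0$.* Suppose that two different values $a,b>0$ occur. Let $W$ be the space of Lemma 3.3 for a short segment of $e^{tv}$ in $\Sigma$ containing $I$. By (3), $W$ contains the three planes
$$u_0\operatorname{span}(1,t),\qquad u_1\operatorname{span}(1,e^{at}),\qquad u_2\operatorname{span}(1,e^{bt}),$$
where $u_0,u_1,u_2$ are continuous and nowhere zero.

The last two planes are distinct, since $1,e^{at},e^{bt},e^{(a+b)t}$ are linearly independent. As $\dim W\le3$, they span $W$ and meet in a line. So $u_2/u_1$ is a quotient of exponential sums with constant coefficients, and the same is then true of the ratio of any two nonzero elements of $W$. This applies to $t=tu_0/u_0$. It is impossible, because the functions $e^{\alpha t}$ and $te^{\alpha t}$, $\alpha\in\mathbb R$, are linearly independent.

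*Step 4: counting equations.* Choose a point of $Y$ at which $\mu$ has the largest number of nonzero entries. The entries that vanish there vanish on $Y$ nearby. Write a tangent vector as $(Z,\dot\lambda)$, where $\dot k=kZ$ and $Z$ is skew-symmetric. Then $\dot\mu=[\mu,Z]$. The tangent space of $Y$ is annihilated by the functionals $[\mu,Z]_{ij}$ with $\mu_{ij}=0$, and by the differential of
$$\operatorname{tr}(\nu_0v)=\sum_i\lambda_i\mu_{ii}.$$
We show that these functionals have rank at least $m-1$. Let $\Gamma$ be the graph on $\{1,\dots,m\}$ whose edges are the pairs $i\ne j$ with $\mu_{ij}\ne0$.

If $\mu$ is diagonal, then $[\mu,Z]_{ij}=(\mu_{ii}-\mu_{jj})Z_{ij}$. Since $\mu$ is not scalar, at least $m-1$ pairs $i<j$ have $\mu_{ii}\ne\mu_{jj}$, and the claim follows.

Next, suppose that $\Gamma$ has an edge and that $\mu$ has a nonzero diagonal entry. Let $i$ be the nonisolated vertex with the largest $\lambda_i$. By Step 3, it has exactly one neighbor $j$. For $l\notin\{i,j\}$ we have $\mu_{il}=0$. On matrices $Z$ with zero $i$th row, $[\mu,Z]_{il}=\mu_{ij}Z_{jl}$. These are $m-2$ independent functionals of $Z$. The differential of $\sum\lambda_i\mu_{ii}$ depends on $\dot\lambda$, so it supplies one more.

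Finally, suppose that the diagonal of $\mu$ vanishes. Take a component of $\Gamma$ with $m_1\ge2$ vertices, and write $\mu=\mu_1\oplus\mu_2$ accordingly. For $i$ in this component, the functionals $[\mu,Z]_{ii}=-2\sum_l\mu_{il}Z_{il}$ have rank $m_1-1$, by connectedness. They involve only the first diagonal block of $Z$. The off-diagonal block of $[\mu,Z]$ is $\mu_1Z_{12}-Z_{12}\mu_2$, where $Z_{12}$ is the off-diagonal block of $Z$. Since $\mu_1$ is not scalar, each eigenvalue of $\mu_2$ differs from some eigenvalue of $\mu_1$. So this block has rank at least $m-m_1$ as a linear function of $Z_{12}$. The total is again at least $m-1$.

Hence $2=\operatorname{codim}Y\ge m-1$, contrary to $m\ge4$. □

**Example 3.7.** The bound $m\ge4$ is sharp. Consider
$$f(X)=X_{12}\ \text{ on }\mathrm{Pos}_2,\qquad f(X)=X_{12}/X_{11}\ \text{ on }\mathrm{Pos}_3.$$
Neither function has a critical point. Along a geodesic, $X_{12}-c$ in the first case and $X_{12}-cX_{11}$ in the second are linear combinations of at most three real exponentials. Such a combination vanishes identically or has at most two real zeros, counted with multiplicity. So it can change sign only at a simple zero. By Lemma 2.4, both functions are exact at every level.

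Their level sets are not all convex hypersurfaces. On $\mathrm{Pos}_3$, the level $0$ has tangent space $\{v_{12}=0\}$ at $I$. On this space, the second derivative of $f(e^{tv})$ at $t=0$ is the indefinite form $v_{13}v_{23}$.

On $\mathrm{Pos}_2$, let $f(X)=c\ne0$. We can write $X=PP^T$ so that $f(Pe^{tv}P^T)=\operatorname{tr}(\operatorname{diag}(a,-b)e^{tv})$, with $a,b>0$ and $a-b=c$. Tangent vectors to the level set satisfy $v_{11}=bs$ and $v_{22}=as$ for some $s$. On them, the second derivative is the indefinite form $c(v_{12}^2-abs^2)$.

**Remark 3.8.** The levels $\inf_Mf$ and $\sup_Mf$ have no crossings. Hence, among functions whose critical points are all global extrema, Theorems 3.2, 3.5 and 3.6 describe those that are exact at every level. We have not classified other critical levels, nor nonsmooth objectives.
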